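# Global convergence of gradient descent for low-rank matrix sensing without small initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial-time guarantees for factorized gradient descent in matrix sensing require a spectral initialization, a very small random initialization, or noise injected along the trajectory. We show that, under a restricted isometry condition that does not involve the dimension, none of these is needed. Start constant-step gradient descent from a Gaussian matrix of arbitrary mean and scale, with any width $r$ at least the rank $r^\star$ of the target. After a random delay, the error decays exponentially if $r=r^\star$ and as $O(1/t)$ if $r>r^\star$. The delay is logarithmic in the dimension and in the inverse variance of the initialization. It is polynomial in the width, the condition number and the initial norm, and its tail decays at a rate that is optimal within a factor of four. The result covers symmetric sensing, and also unregularized rectangular sensing from nearly balanced factors. The main tool is a change of variables that turns the *adjoint* of the linearized dynamics into a cascade of four linear subsystems. This cascade survives measurement and discretization errors, and it forces the set of slow initial conditions to have exponentially small volume.

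## I. Introduction

Factorized models are usually trained by plain gradient methods, started from random weights of ordinary size. Low-rank matrix sensing is the standard test case for explaining why this works. Even for that problem, the theory does not bound the running time of this procedure.

One line of work starts from a spectral estimate [2], [3]. A second shows that all local minima are global and all saddle points are strict [4], [5]. Gradient descent then converges from almost every point [6]. However, strict saddles can delay it for exponentially long [7], and polynomial bounds are obtained by repeatedly perturbing the iterates [8]. A third line takes the initialization so small that the early iterations act as a power method [9]–[12]. The scale required in [10] is of order $n^{-3\kappa^2}$, where $n$ is the dimension and $\kappa$ the condition number; see [13].

Less is known at ordinary scale. There are guarantees for phase retrieval, which has rank one [14], and for two-layer linear networks whose initial covariance satisfies a gap condition [15]. The analysis of large initializations in [13] concerns a fully observed matrix, and its fast rate assumes a bound on the time spent near saddle points.

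For gradient flow on a fully observed symmetric matrix, Mohammadi, Tinati, Tu, Soltanolkotabi and Jovanović [1] give a complete answer. They bring the flow into cascade form and show that it reaches the optimum exactly when the signal block of the initial condition has full rank. Convergence is exponential under exact parameterization and $O(1/t)$ otherwise. They list matrix sensing and rectangular targets as open directions. Their argument relies on the invariance of the set where the signal block is rank deficient. Measurement errors destroy this invariance, and at ordinary scale they can be much larger than the initial signal.

In this paper we recover the rates of [1] for gradient descent on matrix sensing, from all but an exponentially small set of initial conditions. We do not try to locate that set. We bound its volume instead.

The delays in [7] arise because a direction that is contracted near one saddle point is later needed to leave another. Equivalently, the adjoint equation has a solution that is small at both ends of a time interval and large in the middle. Our main observation is that the adjoint equation of matrix factorization has a cascade form that excludes such solutions, with explicit gains. A small-gain argument transfers this property to matrix sensing, and a covering argument converts it into a volume bound.

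The link between adjoint solutions and transversality is classical [16], [17], as is the qualitative phase portrait of Riccati flows [18]. Bounding escape probabilities by counting tubes of trajectories goes back to [19]. Our local analysis follows ideas from [1], [2], [20], and approximate conservation of the imbalance appears in [21]. The adjoint cascade and the resulting global bounds are, to our knowledge, new.

Section II formulates the problem. Section III treats the noise component and local convergence. Section IV states the main result and the cascade behind it, and Section V concludes. Proofs are in the appendix.

## II. Problem formulation

We write $|\cdot|$ for the Frobenius or Euclidean norm and $\|\cdot\|$ for the spectral norm. The target $M\in\mathbb R^{n_1\times n_2}$ has rank $r^\star$. After rescaling, its nonzero singular values are
$$1=\lambda_1\ge\dots\ge\lambda_{r^\star}=:\lambda .$$
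Let $\kappa:=1/\lambda$, and let $q\le r^\star$ be the number of distinct values among the $\lambda_i$. Given linear measurements $\mathcal A(M)$ and factors $U,V$ with $r\ge r^\star$ columns, we study
$$U_{k+1}=U_k-\eta\,\Gamma_kV_k,\qquad V_{k+1}=V_k-\eta\,\Gamma_k^TU_k, \tag{1}$$
where $E:=UV^T-M$ and $\Gamma:=\mathcal A^*\mathcal A(E)$. We call $t=\eta k$ the time. There are two settings.

- **Symmetric.** Here $M\succeq0$, the map $\mathcal A$ acts on symmetric matrices, and $U=V=:X$. We put $J:=0$ and $\hat S:=S$.
- **Rectangular.** Here $X:=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix}$, $J:=\operatorname{diag}(I,-I)$, and $\hat S:=\begin{bmatrix}0&S\\S^T&0\end{bmatrix}$.

In both settings, $n$ denotes the number of rows of $X$. Iteration (1) is $X_{k+1}=X_k-\eta\nabla f(X_k)$ for $f(X):=\frac14|\mathcal A(E)|^2$, and
$$-\nabla f(X)=(\hat M-XX^T)X-\hat NX+JXD. \tag{2}$$
The first term is the vector field studied in [1]. The matrix $N:=\Gamma-E$ is the measurement error, and $D:=X^TJX=\frac12(U^TU-V^TV)$ is the imbalance.

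We assume the restricted isometry property (RIP) of order $4r$: $\big||\mathcal A(S)|^2-|S|^2\big|\le\delta|S|^2$ whenever $\operatorname{rank}S\le4r$. By polarization,
$$|\langle S,\mathcal A^*\mathcal A(S')-S'\rangle|\le\delta|S||S'|\qquad\text{if }\operatorname{rank}S,\ \operatorname{rank}S'\le2r. \tag{3}$$
Fix any $R\ge4r$. Our standing assumptions are
$$\delta\le\frac{c}{\kappa^5q^2\sqrt{r^\star}},\qquad \eta\le\frac{c}{\kappa^8q^3R^2}, \tag{4}$$
and we consider initial conditions in
$$\mathcal B:=\{X:\ |X|^2\le R,\ \ \|D\|\le c/(\kappa^8q^3)\}.$$
In the symmetric setting $\mathcal B$ is simply a ball of arbitrary radius.

The analysis uses the small parameter
$$\epsilon:=c_0/(\kappa^5q^2).$$
The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants that do not depend on $c_0$ or $c$. We first choose the absolute constant $c_0$ small, and then $c$ small in terms of $c_0$. In particular, $\eta\le\epsilon^{3/2}$. We write $\operatorname{poly}(\kappa R)$ for a fixed power of $\kappa R$, which may change from line to line. Such a power dominates $r$ and $1/\epsilon$, and it does not involve $n$ or $\eta$.

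## III. Local stability analysis

### A. Signal/noise decomposition

Following [1], we work in an eigenbasis of $\hat M$ and write
$$\hat M=\operatorname{diag}(\Lambda,-\Lambda'),\qquad X=\begin{bmatrix}Z\\Y\end{bmatrix},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{r^\star}).$$
The block $Z\in\mathbb R^{r^\star\times r}$ is the signal and $Y$ is the noise. In the rectangular setting $J\hat M=-\hat MJ$, so $J$ exchanges the positive and negative eigenspaces. Hence, in both settings, $J_{11}=0$ and $\Lambda'=J_{12}^T\Lambda J_{12}$. The signal obeys
$$Z_{k+1}=Z_k+\eta\,\big(b(Z_k)+w(X_k)\big), \tag{5}$$
where
$$b(Z):=(\Lambda-ZZ^T)Z,\qquad w(X):=-ZY^TY+J_{12}YD-\hat N_{11}Z-\hat N_{12}Y .$$

### B. The evolution of the noise component

Every trajectory reaches a region where the noise is small, whether or not it converges.

**Lemma 1.** Let $X_0\in\mathcal B$. For all $k$ we have $|X_k|^2\le R$ and
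$$f(X_{k+1})\le f(X_k)-\tfrac\eta2|\nabla f(X_k)|^2. \tag{6}$$
Moreover, there is an index $k_0$, independent of $X_0$ and with $\eta k_0\le\operatorname{poly}(\kappa R)$, such that all iterates with $k\ge k_0$ satisfy
$$f\le2r^\star,\quad \|N\|\le\epsilon,\quad \|D\|\le\epsilon^{3/2}/3,\quad \|w\|\le C\epsilon, \tag{7}$$
$$\|X\|\le2,\quad \|Y\|\le2\sqrt\epsilon,\quad ZZ^T\preceq\Lambda+\sqrt\epsilon\,I. \tag{8}$$

*Proof:* See Appendix A.

In this region the signal and the noise are weakly coupled. A subscript $+$ denotes the next iterate.

**Lemma 2.** If $X$ and $X'$ satisfy (7) and (8), then
$$|w(X)-w(X')|\le C\epsilon|Z-Z'|+C\sqrt\epsilon\,|Y-Y'|,$$
$$|Y_+-Y'_+|\le(1+C\eta\sqrt\epsilon)\,|Y-Y'|+C\eta\sqrt\epsilon\,|Z-Z'|.$$

*Proof:* See Appendix A.

### C. Local convergence

Let $\sigma(Z)$ be the $r^\star$th singular value of $Z$. We define the *delay* of an initial condition by
$$\tau(X_0):=\inf\{\eta k:\ k\ge k_0,\ \sigma(Z_k)^2\ge\lambda/2\}.$$

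**Lemma 3.** Let $X_0\in\mathcal B$. If $\sigma(Z_k)>\epsilon$ for some $k\ge k_0$, then $\tau\le\eta k+C\kappa\log(1/\epsilon)$. For every $t=\eta k>\tau$,
$$|U_kV_k^T-M|\le C\sqrt{r^\star}\,e^{-\lambda(t-\tau)/C}+\frac{C\sqrt{r-r^\star}}{t-\tau}. \tag{9}$$

*Proof:* See Appendix A.

## IV. Main result: global stability analysis

It remains to bound the delay. Put
$$d:=r^\star r,\qquad u:=r-r^\star+1 .$$

**Theorem 1.** Assume (4). Every trajectory of (1) that starts in $\mathcal B$ satisfies (9). Let $X_0$ be a Gaussian matrix with any mean $\bar X$ such that $|\bar X|^2\le R$, and with covariance $\succeq\alpha^2I$ for any $\alpha>0$. Then, for all $t\ge0$,
$$\mathbb P\{X_0\in\mathcal B,\ \tau(X_0)>t\}\le(n+\alpha^{-2})^{d}\,\exp\Big(\operatorname{poly}(\kappa R)-\frac{u\lambda t}{4}\Big). \tag{10}$$
In particular, outside an event of probability $p$, the condition $X_0\in\mathcal B$ implies
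$$\tau\le\operatorname{poly}(\kappa R)+4\kappa\,r^{\star2}\log(n+\alpha^{-2})+\frac{4\kappa}{u}\log\frac1p. \tag{11}$$

*Proof:* See Appendix C.

The mean may be chosen adversarially, with knowledge of $M$ and $\mathcal A$. A single perturbation of the initial point is therefore enough to pass all saddle points in polynomial time, even if that perturbation is exponentially small. Taking mean zero gives the usual initialization.

**Corollary 1.** There is an absolute constant $C_1$ with the following property. Let $\varpi>0$ and $p,\zeta\in(0,1/2)$. Let $U_0$ and $V_0$ have independent $\mathcal N(0,\varpi^2/n_1)$ and $\mathcal N(0,\varpi^2/n_2)$ entries, with $V_0=U_0$ in the symmetric setting. Suppose that
$$\min(n_1,n_2)\ge C_1(1+a)\big(r+\log(1/p)\big),$$
where $a=0$ in the symmetric setting and $a=\varpi^4\kappa^{16}q^6$ in the rectangular one. Let $R=4r(1+\varpi^2)$, assume (4), and take the largest step size that it allows. Then, with probability at least $1-2p$, we have $|U_kV_k^T-M|\le\zeta$ for all
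$$k\ge\operatorname{poly}(\kappa R)\Big(\log\frac{n+\varpi^{-1}}{p\,\zeta}+\frac{\sqrt{r-r^\star}}{\zeta}\Big).$$

*Proof:* See Appendix C.

**Remark 1** (Sharpness). Consider the gradient flow of [1], started from independent $\mathcal N(0,\alpha^2)$ entries. The formula in [1, Theorem 2] gives
$$(ZZ^T)^{-1}(t)\succeq e^{-\Lambda t}(ZZ^T)^{-1}(0)\,e^{-\Lambda t}.$$
The last diagonal entry of $(ZZ^T)^{-1}(0)$ is distributed as $1/(\alpha^2\chi_u^2)$. Hence $\sigma(Z(t))^2<\lambda/2$ with probability at least $\mathbb P\{2\alpha^2\chi^2_u<\lambda e^{-2\lambda t}\}$, which is of order $e^{-u\lambda t}$ for large $t$. The exponent in (10) is thus optimal within a factor of four, and a term of order $\kappa\log(1/\alpha)$ in (11) is necessary. Excess width slows the final phase, but it makes long delays rarer.

**Remark 2** (Measurements). Gaussian measurements satisfy our RIP assumption with high probability once their number is of order $\kappa^{10}q^4r^\star r\,n$ [22]. The small-initialization result in [10] needs less: $\delta\lesssim\kappa^{-4}/\sqrt{r^\star}$ at order $2r^\star+1$. We assume no gaps between the nonzero singular values.

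The rest of this section presents the three steps behind Theorem 1. We shift the index so that iterate $k_0$ is numbered $0$, and we fix a horizon of $K\ge1$ steps, with $T:=\eta K$.

### A. Change of variables

For a sequence $x$, define
$$\partial x_k:=\frac{x_{k+1}-x_k}{\eta},\qquad \|x\|_\ell^2:=\eta\sum_{k=0}^{K-1}|x_k|^2 .$$
There are fewer than $q^2/2$ distinct positive differences $\lambda_i-\lambda_j$. We can therefore fix $\gamma\in[\lambda/2,3\lambda/4]$ such that
$$|\gamma-\lambda_i+\lambda_j|\ge\lambda/(4q^2)\quad\text{for all }i,j. \tag{12}$$

Let $Z_0,\dots,Z_K$ be the signal blocks of a trajectory that satisfies (7) and (8), and put $G_k:=Z_k^TZ_k$. The derivative of $b$ at $Z_k$ is the self-adjoint operator
$$A_k\psi=\Lambda\psi-\psi G_k-Z_k(Z_k^T\psi+\psi^TZ_k).$$

**Proposition 1.** Let $\psi_0=0$, let $\psi_1,\dots,\psi_K\in\mathbb R^{r^\star\times r}$ be arbitrary, and set $h_k:=\partial\psi_k+(A_k-\gamma)\psi_{k+1}$. In the variables
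$$\nu:=Z^T\psi,\qquad \Omega:=\nu-\nu^T,\qquad F:=\psi Z^T,$$
this adjoint equation becomes the cascade
$$\begin{aligned}
\partial\Omega&\approx\gamma\Omega,\\
\partial\nu&\approx\gamma\nu+G\nu+\nu G-G\Omega,\\
\partial F&\approx\gamma F-\Lambda F+F\Lambda+Z(\nu+\nu^T)Z^T,\\
\partial\psi&\approx(\gamma I-\Lambda)\psi+FZ+Z(\nu+\nu^T).
\end{aligned}\tag{13}$$
Here $\approx$ means that the two sides differ by at most $C(\|h\|_\ell+\epsilon\|\psi\|_\ell)$ in the norm $\|\cdot\|_\ell$. Consequently,
$$\|\psi\|_\ell+|\psi_K|\le C\kappa^4q^2\big(\|h\|_\ell+|Z_K^T\psi_K|+|\psi_KZ_K^T|\big). \tag{14}$$

*Proof:* See Appendix B.

The order of the cascade is $\Omega\to\nu\to F\to\psi$. The first two subsystems are stable in backward time, and the last is stable in forward time. The third is diagonal, and by (12) each of its modes is stable in one of the two directions. The gain in (14) depends neither on the horizon nor on the saddle points that the trajectory visits.

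### B. The linearized dynamics along a slow trajectory

Suppose now that $\sigma(Z_K)\le\epsilon$. Let $v$ be a unit left singular vector for $\sigma(Z_K)$. Let $\mathcal U$ be the $u$-dimensional space of matrices $vx^T$, where $x$ ranges over the span of the last $u$ right singular vectors of $Z_K$. These are the directions of escape. On sequences $y=(y_0,\dots,y_K)$ in $\mathbb R^{r^\star\times r}$, define
$$\|y\|_{\mathcal Y}^2:=\|y\|_\ell^2+|y_K|^2,\qquad (\mathcal Dy)_k:=\partial y_k-(A_k-\gamma)y_k .$$

**Proposition 2.** If $\sigma(Z_K)\le\epsilon$, the space $\{y:\mathcal Dy=0,\ y_K\perp\mathcal U\}$ has dimension $d-u$. The orthogonal projection $\pi$ onto it satisfies, for every $y$,
$$\|y-\pi y\|_{\mathcal Y}\le C\kappa^4q^2\big(\|\mathcal Dy\|_\ell+|y_K|\big). \tag{15}$$

*Proof:* See Appendix B.

### C. The volume of the slow set

Proposition 2 implies that nearby slow trajectories are determined, up to an error of order $e^{-\gamma T}$, by only $d-u$ parameters. This replaces the invariant set of [1], which has codimension $u$.

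Let $\mathcal K$ be the compact set of states reached from $\mathcal B$ in $k_0$ steps. Let $\mathcal S\subset\mathcal K$ be the compact set of those states for which $\sigma(Z_K)\le\epsilon$ after $K$ further steps.

**Theorem 2.** For every fixed noise block $Y$,
$$\operatorname{vol}_d\{Z:(Z,Y)\in\mathcal S\}\le\exp\big(\operatorname{poly}(\kappa R)-u\lambda T/4\big).$$

*Proof:* See Appendix C.

## V. Concluding remarks

Under the restricted isometry condition (4), gradient descent for matrix sensing attains the rates found in [1] without a small or spectral initialization. The only cost is a delay that is logarithmic in the dimension and has an exponential tail.

Two restrictions remain. In the rectangular setting we need a small imbalance. This holds for standard initializations in high dimension, but we prove nothing for strongly unbalanced factors. The factor $q^2$ in (4) comes from the non-resonance condition (12), and we do not know whether it is necessary. We have not optimized the step size or the degree of $\operatorname{poly}(\kappa R)$.

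## Appendix

### A. Local results

*1) Proof of Lemma 1.* By (3), on the ball $|X|^2\le4R$ the gradient of $f$ has norm at most $CR^{3/2}$. On the same ball the Hessian has norm at most $CR$ and is $C\sqrt R$-Lipschitz. Hence (6) holds whenever $|X_k|^2\le R$.

Suppose that $|X_j|^2\le R$ for all $j\le k$. Since $\nabla f=\hat\Gamma X$ and $\hat\Gamma J+J\hat\Gamma=0$, we have $D_+=D+\eta^2\nabla f^TJ\nabla f$. By (6) and (4),
$$\|D_{k+1}\|\le\|D_0\|+2\eta f(X_0)\le\|D_0\|+C\eta R^2\le\epsilon^{3/2}/3 .$$
Next, $\langle\nabla f,X\rangle=\langle\mathcal A(E),\mathcal A(E+M)\rangle\ge2f-r^\star$, and (6) gives $\eta|\nabla f|^2\le2f$. Therefore
$$|X_{k+1}|^2\le|X_k|^2-2\eta\,(f(X_k)-r^\star). \tag{16}$$
If $f(X_k)\ge r^\star$, this gives $|X_{k+1}|^2\le R$. Otherwise $f(X_{k+1})\le r^\star$. The identity $|X^TX|^2=|UV^T|^2+|D|^2$ then gives $|X_{k+1}^TX_{k+1}|\le4\sqrt r$, so that $|X_{k+1}|^2\le4r\le R$. This closes the induction.

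By (16) and (6), $f\le2r^\star$ from time $R$ on. From then on, $|E|\le3\sqrt{r^\star}$ and $\|N\|\le\delta|E|\le\epsilon$. We obtain the three bounds in (8) one after another.

*The norm of $X$.* By (2), $s:=\|X\|$ satisfies $s_+\le s+\eta(2s-s^3)$. While $s\ge2$, this gives $s_+^{-2}\ge s^{-2}+\eta$. The same inequality shows that the condition $s\le2$ is preserved. So $s\le2$ after one more unit of time.

*The noise.* Let $P:=YY^T$, $y:=\|P\|$ and $B:=YX^T$, and let $N_2$ consist of the noise rows of $\hat N$. Put
$$Y^0:=Y-\eta\big(\Lambda'Y+(B+N_2)X\big),$$
so that $\|Y_+-Y^0\|\le2\eta\|D\|$. In the expansion of $Y^0Y^{0T}$, the coefficient of $\eta^2$ is at most $2\Lambda'P\Lambda'+16(BB^T+\epsilon^2I)$. Also $-N_2B^T-BN_2^T\preceq\frac12BB^T+2\epsilon^2I$. Thus
$$Y^0Y^{0T}\preceq\tfrac12P+\tfrac12(I-2\eta\Lambda')P(I-2\eta\Lambda')-\eta BB^T+3\eta\epsilon^2I .$$
Since $BB^T\succeq P^2$, we get $\|Y^0\|^2\le y-\eta y^2+3\eta\epsilon^2$. Hence
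$$y_+\le(1+\eta\epsilon)\|Y^0\|^2+\big(1+\tfrac1{\eta\epsilon}\big)4\eta^2\|D\|^2\le y+\eta(\epsilon y-y^2+5\epsilon^2).$$
While $y\ge4\epsilon$, this gives $1/y_+\ge1/y+\eta/4$, and the condition $y\le4\epsilon$ is preserved. So $\|Y\|\le2\sqrt\epsilon$ after a further time $O(1/\epsilon)$. The bound $\|w\|\le C\epsilon$ follows.

*The signal.* Let $Q:=ZZ^T-\Lambda$. By (5),
$$Q_+=Q-\eta(\Lambda Q+Q\Lambda+2Q^2)+O(\eta\epsilon)\preceq(I-\eta\Lambda)Q(I-\eta\Lambda)+C\eta\epsilon I .$$
If $Q\preceq\mu I$ with $\mu\ge0$, then $Q_+\preceq((1-\eta\lambda)\mu+C\eta\epsilon)I$. Since $C\kappa\epsilon\le\sqrt\epsilon/2$, we have $Q\preceq\sqrt\epsilon I$ after a further time $C\kappa\log(1/\epsilon)$. ∎

*2) Proof of Lemma 2.* By (3) and (7),
$$|\hat NX-\hat N'X'|\le\|N\||X-X'|+C\delta|E-E'|\le C\epsilon|X-X'|.$$
The remaining terms of (2) equal $-\nabla f^0$, where $f^0:=\frac14|E|^2$. The set defined by (8) is convex, so it suffices to bound the blocks of $\nabla^2f^0$ on that set.

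We have $-\nabla_Zf^0=b(Z)+w^0$ with $w^0=-ZY^TY+J_{12}YD$. Because $J_{11}=0$, each term of $D=X^TJX$ contains a factor $Y$. So each term of $w^0$ contains at least two. The derivatives of $w^0$ in $Z$ and in $Y$ therefore have norms $O(\epsilon)$ and $O(\sqrt\epsilon)$. This proves the first inequality. By symmetry of the Hessian, it also shows that both mixed blocks of $\nabla^2f^0$ are $O(\sqrt\epsilon)$.

Finally, $\nabla^2f^0[\Delta,\Delta]$ is the sum of a square and $\langle\Delta,\hat E\Delta\rangle$, where $\hat E=XX^T-JXX^TJ-\hat M$. By (8),
$$\hat E_{22}=J_{12}^T(\Lambda-ZZ^T)J_{12}+O(\sqrt\epsilon)\succeq-C\sqrt\epsilon\,I .$$
So the noise block $\nabla^2_{YY}f^0$ has spectrum in $[-C\sqrt\epsilon,C]$, and $\|I-\eta\nabla^2_{YY}f^0\|\le1+C\eta\sqrt\epsilon$. This proves the second inequality. ∎

*3) Proof of Lemma 3.* By (5), (7), (8) and $\eta\le\epsilon^{3/2}$,
$$Z_+=\big(I+\eta(\Lambda-\hat N_{11})\big)(Z-\eta ZZ^TZ)(I-\eta Y^TY)+O(\eta\epsilon^{3/2})$$
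in spectral norm. Hence $\sigma=\sigma(Z)$ satisfies
$$\sigma_+\ge\sigma+\eta\big((\lambda-3\epsilon)\sigma-\sigma^3-C\epsilon^{3/2}\big).$$
The right side is increasing on $[0,2]$, and it is at least $(1+\eta\lambda/4)\sigma$ on $[\epsilon,\sqrt{\lambda/2}]$. This proves the bound on $\tau$. It also shows that $\sigma^2\ge\lambda/2$ at all times after $\tau$.

We next prove a gradient inequality at these times. Partition $U$, $V$ and $E$ according to the singular bases of $M$, in which $M=\operatorname{diag}(\Lambda,0)$. By (8), $U_1$ and $V_1$ equal $Z+O(\sqrt\epsilon)$, while $U_2$ and $V_2$ are $O(\sqrt\epsilon)$. Put
$$W:=(U_1V_1^T)^{-1},\qquad \Theta:=I-V_1^TWU_1 .$$
Then $\|W-(ZZ^T)^{-1}\|\le C\kappa^2\sqrt\epsilon\le1$. It follows that
$$\|W\|\le C\kappa,\qquad \|WU_1\|+\|V_1^TW\|\le C\sqrt\kappa,\qquad \|\Theta\|\le C .$$
Moreover, $\Theta^2=\Theta$ has rank $r-r^\star$, and
$$S:=U\Theta V^T=\operatorname{diag}(0,\,E_{22}-E_{21}WE_{12}).$$
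In the symmetric setting, the nonzero block is the Schur complement used in [1]. Since $\|E_{12}\|\le C\sqrt\epsilon$, we have $|S|\le2|E|$, and the nuclear norm obeys $\|S\|_*\le2\sqrt{r-r^\star}\,|E|$.

Let $E_1$ be the first block column of $E$, and let $E_2:=[\,0\ \ E_{12}]$. Block multiplication gives
$$E=E_1WU_1V^T+UV_1^TWE_2+S-E_1WE_2 . \tag{17}$$
We pair (17) with $\Gamma$ and use $|\Gamma V|^2+|\Gamma^TU|^2=2|\nabla f|^2$. The first two terms contribute at most $C\sqrt\kappa\,|E||\nabla f|$. By (3), the last contributes at most $C\kappa\sqrt\epsilon\,|E|^2$.

For the third term, take singular value decompositions $U\Theta=\sum_ia_ip_ix_i^T$ and $V\Theta^T=\sum_ja'_jp'_jx_j'^T$. Then $S=\sum_{i,j}a_ia_j'(x_i^Tx_j')\,p_ip_j'^T$, and the Cauchy–Schwarz inequality gives
$$\langle\Gamma,S\rangle^2\le\sum_{i,j}a_ia'_j(x_i^Tx'_j)^2\ \sum_{i,j}\frac{a_i^2+a_j'^2}{2}\,(p_i^T\Gamma p'_j)^2\le C\|S\|_*|\nabla f|^2 .$$
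Here the first sum is the trace of $(\sum_ia_ix_ix_i^T)(\sum_ja_j'x_j'x_j'^T)$, a matrix with the same nonzero singular values as $S$.

Since $\langle\Gamma,E\rangle=4f\ge(1-\delta)|E|^2$, these bounds yield
$$|\nabla f|^2\ge C^{-1}\min\{\lambda f,\ f^{3/2}/\sqrt{r-r^\star}\},$$
where the second entry is absent if $r=r^\star$. By (6), each step after $\tau$ either multiplies $f$ by at most $1-\eta\lambda/C$, or increases $f^{-1/2}$ by at least $\eta/(C\sqrt{r-r^\star})$. At least half of the steps are of one kind, and $f$ never increases. This gives (9). ∎

### B. The adjoint cascade

We use two gain bounds for a system $\partial x_k=L_kx_k+g_k$ with self-adjoint $L_k$, and a constant $0<\beta\le1$.

(a) If $L_k\succeq\beta$, then
$$|x_{k+1}|^2-|x_k|^2\ge2\eta\langle x_k,\partial x_k\rangle\ge\eta\big(\beta|x_k|^2-|g_k|^2/\beta\big).$$
Summing gives $\|x\|_\ell\le(\|g\|_\ell+|x_K|)/\beta$.

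(b) If $-1/\eta\preceq L_k\preceq-\beta$, then $|x_{k+1}|\le(1-\eta\beta)|x_k|+\eta|g_k|$. By convexity, any sequence with this property satisfies $|x_{k+1}|^2\le(1-\eta\beta)|x_k|^2+\eta|g_k|^2/\beta$. If $x_0=0$, summing gives $\max(\|x\|_\ell,|x_K|)\le\|g\|_\ell/\beta$.

*1) Proof of Proposition 1.* The definition of $h$ reads
$$\big(I+\eta(A_k-\gamma)\big)\partial\psi_k=h_k-(A_k-\gamma)\psi_k .$$
Since $\|A_k\|\le C$ and $\eta\le\epsilon$, we get $\|\partial\psi\|_\ell\le C(\|h\|_\ell+\|\psi\|_\ell)$ and
$$\partial\psi\approx(\gamma I-\Lambda)\psi+\psi G+Z(\nu+\nu^T).$$
This is the last line of (13), because $\psi G=FZ$.

By (5) and (7), $\partial Z=\Lambda Z-ZG+O(\epsilon)$ in spectral norm. The discrete product rule has an extra term of size at most $\eta\|\partial Z\||\partial\psi|$, which is an admissible error. Therefore
$$\begin{aligned}
\partial\nu&\approx(Z^T\Lambda-GZ^T)\psi+Z^T(\gamma I-\Lambda)\psi+\nu G+G(\nu+\nu^T)\\
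&=\gamma\nu+\nu G+G\nu^T .
\end{aligned}$$
The matrix $\nu G+G\nu^T$ is symmetric, so the skew part of this relation is the first line of (13). Substituting $\nu^T=\nu-\Omega$ gives the second line. Similarly,
$$\partial F\approx(\gamma I-\Lambda)F+\psi GZ^T+Z(\nu+\nu^T)Z^T+\psi(Z^T\Lambda-GZ^T),$$
which is the third line.

Let $e:=\|h\|_\ell+\epsilon\|\psi\|_\ell+|\nu_K|+|F_K|$, and note that $|\Omega_K|\le2|\nu_K|$. We go down the cascade.

- Bound (a) with $\beta=\gamma$ gives $\|\Omega\|_\ell\le C\kappa e$.
- The operator $\nu\mapsto G\nu+\nu G$ is positive semidefinite, so (a) gives $\|\nu\|_\ell\le C\kappa^2e$.
- Entry $(i,j)$ of $F$ has rate $\gamma-\lambda_i+\lambda_j$, and $F_0=0$. We apply (a) to the entries with positive rate and (b) to the others, with $\beta=\lambda/(4q^2)$. This gives $\|F\|_\ell\le C\kappa^3q^2e$.
- Since $\gamma I-\Lambda\preceq-\frac\lambda4I$, bound (b) gives $\|\psi\|_\ell+|\psi_K|\le C\kappa^4q^2e$.

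As $\kappa^4q^2\epsilon\le c_0$, the term $\epsilon\|\psi\|_\ell$ in $e$ can be absorbed on the left. This proves (14). ∎

*2) Proof of Proposition 2.* Let $\mathcal Ty:=(\mathcal Dy,\Pi_{\mathcal U}y_K)$, where $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. The target space carries the norm $(\|\cdot\|_\ell^2+|\cdot|^2)^{1/2}$. Take $(\phi,\omega)$ in this space, and set $\psi_0:=0$ and $\psi_{k+1}:=\phi_k$. With $h$ as in Proposition 1, summation by parts gives
$$\langle(\phi,\omega),\mathcal Ty\rangle=\langle\psi_K+\omega,y_K\rangle-\eta\sum_{k=0}^{K-1}\langle h_k,y_k\rangle .$$
Thus $\mu:=\|\mathcal T^*(\phi,\omega)\|_{\mathcal Y}$ satisfies $\mu^2=\|h\|_\ell^2+|\psi_K+\omega|^2$.

By the definition of $\mathcal U$, we have $|Z_K^T\omega|+|\omega Z_K^T|\le2\epsilon|\omega|$. Also $|\omega|\le\mu+|\psi_K|$. Hence
$$|Z_K^T\psi_K|+|\psi_KZ_K^T|\le6\mu+2\epsilon|\psi_K| .$$
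Inserting this in (14) and absorbing the last term gives $\|\phi\|_\ell+|\omega|\le C\kappa^4q^2\mu$.

So $\mathcal T^*$ is injective, $\mathcal T$ is onto, and the nonzero singular values of $\mathcal T$ are at least $1/(C\kappa^4q^2)$. This proves (15). The kernel of $\mathcal T$ has dimension $(K+1)d-(Kd+u)=d-u$. ∎

### C. Global convergence results

*1) Proof of Theorem 2.* Consider the trajectories that start in $\mathcal S$ with the given noise block $Y$.

*Step 1: these trajectories fall into few classes.* By (6) and (7), $\sum_k|Z_{k+1}-Z_k|^2\le4\eta r^\star$. So the path of $Z$ over any $j$ consecutive steps has length at most $2\sqrt{r^\star\eta j}$.

Call the multiples of $\lceil\epsilon^2/(256r^\star\eta)\rceil$ grid indices. There are at most $1+256r^\star T/\epsilon^2$ of them in $[0,K]$, and $Z_k$ is within $\epsilon/8$ of its value at the latest grid index. Mark the index $0$. Then repeatedly mark the first later grid index at which $Z$ is more than $\epsilon/8$ away from its value at the previous mark. By the length bound, there are at most $1+16\sqrt{r^\star T}/\epsilon$ marks.

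Fix an $\epsilon/8$-net of the ball $|Z|\le2\sqrt{r^\star}$ with at most $(33\sqrt{r^\star}/\epsilon)^d$ points. Two trajectories belong to the same class if they have the same marks and the same nearest net point at each mark, with ties broken in a fixed way. Their signal blocks are then within $3\epsilon/4$ of each other at every index. The number of classes is at most
$$\exp\big(\operatorname{poly}(\kappa R)(1+\sqrt T)\log(2+T)\big)\le\exp\big(\operatorname{poly}(\kappa R)+\lambda T/4\big). \tag{18}$$

*Step 2: a small-gain estimate within a class.* Fix a reference trajectory $\bar Z$ in the class, and let $A_k$, $\mathcal D$ and $\pi$ be defined along it. Put $\theta:=1-\eta\gamma$ and $\xi:=\theta^K\le e^{-\lambda T/2}$. For two members of the class, set
$$y_k:=\theta^k(Z_k-Z'_k),\qquad z_k:=\theta^k|Y_k-Y'_k| .$$
Then $z_0=0$ and $|y_K|\le\epsilon\xi$. Lemma 2 gives
$$z_{k+1}\le(1-\eta\lambda/4)z_k+C\eta\sqrt\epsilon\,|y_k| ,$$
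and so $\|z\|_\ell\le C\kappa\sqrt\epsilon\,\|y\|_\ell$, as in (b).

Both $Z_k$ and $Z'_k$ lie within $\epsilon$ of $\bar Z_k$, so
$$|b(Z_k)-b(Z'_k)-A_k(Z_k-Z'_k)|\le C\epsilon|Z_k-Z'_k| .$$
Together with (5), Lemma 2 and $\eta\le\epsilon$, this gives $|(\mathcal Dy)_k|\le C\epsilon|y_k|+C\sqrt\epsilon\,z_k$. Therefore
$$\|\mathcal Dy\|_\ell\le C\kappa\epsilon\|y\|_\ell. \tag{19}$$
The product of the gains in (15) and (19) is $C\kappa^5q^2\epsilon=Cc_0\le\frac12$. Hence $\|y\|_{\mathcal Y}\le2\|\pi y\|_{\mathcal Y}+\xi$.

Inequality (19) also gives $\|\partial y\|_\ell\le C\|y\|_\ell$. Consequently,
$$|y_0|^2\le|y_K|^2+2\|y\|_\ell\|\partial y\|_\ell\le C\|y\|_{\mathcal Y}^2 ,$$
and we conclude that
$$|Z_0-Z_0'|\le C\big(\|\pi y\|_{\mathcal Y}+\xi\big). \tag{20}$$

*Step 3: covering.* To each member of the class assign the point $\pi\big((\theta^k(Z_k-\bar Z_k))_k\big)$. Its norm is at most $\epsilon\sqrt{1+1/\gamma}\le1$, and it lies in a space of dimension $d-u$. The unit ball of that space is covered by $(3/\xi)^{d-u}$ balls of radius $\xi$. By (20), the initial signal blocks assigned to any one of these balls form a set of diameter at most $C\xi$. The class therefore has outer volume at most
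$$(3/\xi)^{d-u}(C\xi)^d\le(3C)^de^{-u\lambda T/2}.$$
Multiplying by (18) completes the proof. ∎

*2) Proof of Theorem 1.* Estimate (9) is Lemma 3. For (10), we must control the density of $X_{k_0}$ along the signal coordinates without losing a factor exponential in $n$.

Multiply $\nabla f$ by $\chi(|X|^2/R)$, where $\chi$ is a fixed smooth function that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. By Lemma 1, this does not affect trajectories from $\mathcal B$. The derivative of the modified field has norm at most $CR$ and is $C\sqrt R$-Lipschitz. So the modified update is a diffeomorphism of $\mathbb R^{n\times r}$ whose inverse is $e^{C\eta R}$-Lipschitz. The logarithm of its Jacobian determinant is $Cnr\eta\sqrt R$-Lipschitz.

Let $\rho$ be the density of the state after $k_0$ modified steps, and put $t_0:=\eta k_0$. Take $X\in\mathcal K$ and any $X'$. Their backward trajectories stay within $s:=e^{CRt_0}|X-X'|$ of each other, and that of $X$ ends in $\mathcal B$, within $2\sqrt R$ of $\bar X$. The change-of-variables formula gives
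$$|\log\rho(X)-\log\rho(X')|\le\alpha^{-2}s(2\sqrt R+s)+Cnr\,t_0\sqrt R\,s .$$
The right side is at most $1$ when $X'-X$ lies in a centered cube in the signal coordinates with side
$$\varrho:=e^{-\operatorname{poly}(\kappa R)}/(n+\alpha^{-2}).$$
Let $\rho_2$ be the marginal density of $Y$. Integrating over this cube shows that
$$\rho(Z,Y)\le e\,\varrho^{-d}\rho_2(Y)\qquad\text{for all }(Z,Y)\in\mathcal K .$$
Theorem 2 and Fubini's theorem now yield, in the original indexing,
$$\mathbb P\{X_0\in\mathcal B,\ \sigma(Z_{k_0+K})\le\epsilon\}\le(n+\alpha^{-2})^d\exp\big(\operatorname{poly}(\kappa R)-u\lambda T/4\big).$$

If $X_0\in\mathcal B$ and this event fails, Lemma 3 gives $\tau\le T+t_1$, where $t_1:=t_0+C\kappa\log(1/\epsilon)\le\operatorname{poly}(\kappa R)$. For $t>t_1+1$, choose $K$ with $T\in[t-t_1-1,\,t-t_1]$ to obtain (10). For smaller $t$, (10) holds trivially after enlarging the polynomial. Finally, (11) follows from (10) and $d/u\le r^{\star2}$. ∎

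*3) Proof of Corollary 1.* The singular value bounds for Gaussian matrices [23, Theorem 4.6.1] show that, with probability at least $1-p$, both $\|U_0^TU_0-\varpi^2I\|$ and $\|V_0^TV_0-\varpi^2I\|$ are at most
$$C\varpi^2\sqrt{\frac{r+\log(1/p)}{\min(n_1,n_2)}} .$$
For $C_1$ large enough, this implies $X_0\in\mathcal B$. Apply (11) with $\alpha^2=\varpi^2/(2n)$, then apply (9), and note that $1/\eta\le\operatorname{poly}(\kappa R)$. ∎
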